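# A Pointwise Proof of the Transductive Bound for the Voted Classifier

Claude

*Autonomous unpublished manuscript*

## Abstract

Amini, Laviolette and Usunier bounded the transductive risk of a majority vote, and its risk above any margin threshold, using the margins of the unlabeled examples and a bound on the Gibbs risk. Their proof, like that of the later multi-class extension, solves a linear program and then compares its value with the stated infimum. We prove both bounds at full strength without solving any optimization problem. They follow by averaging one inequality that holds at each example and is checked by inspection. We also give a short proof of the accompanying tightness guarantee, and show that the same inequality covers noisy labels and the multi-class bound.

## 1 Introduction

PAC-Bayesian theorems [4,7] control the risk of the *Gibbs classifier*, which consults one voter drawn at random. The predictor of practical interest is usually the weighted majority vote, or *Bayes classifier*, and the standard passage from the first to the second loses a factor of 2. Amini, Laviolette and Usunier [1] obtained a finer passage in the transductive setting, where the margins of the test examples are observed. Their theorem also bounds the error on the examples whose margin exceeds a threshold, which lets a self-learning algorithm choose that threshold automatically.

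The proof in [1] looks for the worst placement of the errors that is compatible with the Gibbs risk. This is a linear program, and most of the work goes into identifying its solution. Feofanov, Devijver and Amini [5,6] take the same route for multi-class votes. Balsubramani and Freund [2] treat a related transductive game by Lagrange duality.

In this paper we show that the worst placement need not be found. Fix a level $\gamma>0$ and charge $\gamma$ for each error. An error of margin $m$ adds exactly $m$ to the Gibbs error at that example, so the Gibbs bound pays for this part of the charge. The remainder $\gamma-m$ is positive only when $m<\gamma$, and it can be bounded without knowing the label. Adding the two parts gives the theorem.

The device is classical. Comparing with a threshold point by point is how the Neyman–Pearson lemma [8] is proved, and it amounts to weak duality for the fractional knapsack problem [3]. The theorem, the tightness guarantee and the identity linking the two classifiers are due to [1]. Our contribution is the direct proof, which we have not seen in the literature.

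Section 2 states and proves the bounds, using no outside result. Section 3 compares the argument with the earlier ones and recovers what else the linear program provides. Section 4 concludes.

## 2 Transductive Bounds on the Risk of the Majority Vote

We keep the notation of [1]. The learner receives a labeled sample and a set $X_{\mathcal U}$ of $u$ unlabeled examples. Each $\mathbf x'\in X_{\mathcal U}$ has an unknown label $y'\in\{-1,+1\}$. We write $P_u$ and $\mathbb E_u$ for probability and expectation under the uniform distribution on $X_{\mathcal U}$, $[\![\pi]\!]$ for the indicator of a predicate $\pi$, and $\lfloor t\rfloor_+=\max(t,0)$.

Let $Q$ be a distribution over a class $\mathcal H$ of $\{-1,+1\}$-valued classifiers. The Bayes classifier and its unsigned margin are

$$B_Q(\mathbf x)=\operatorname{sgn}\big[\mathbb E_{h\sim Q}h(\mathbf x)\big],\qquad m_Q(\mathbf x)=\big|\mathbb E_{h\sim Q}h(\mathbf x)\big|\in[0,1], \tag{1}$$

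with $\operatorname{sgn}(0)=-1$. The transductive risk of the Gibbs classifier $G_Q$ is

$$R_u(G_Q)=\mathbb E_u\,\mathbb E_{h\sim Q}[\![h(\mathbf x')\ne y']\!]. \tag{2}$$

We abbreviate $m=m_Q(\mathbf x')$ and $e=[\![B_Q(\mathbf x')\neq y']\!]$, both viewed as functions on $X_{\mathcal U}$. The Bayes risk and the joint Bayes risk at threshold $\theta$ are

$$R_u(B_Q)=\mathbb E_u\,e,\qquad R_{u\wedge\theta}(B_Q)=\mathbb E_u\,e\,[\![m>\theta]\!]. \tag{3}$$

As in [1], the statement takes as input a confidence parameter $\delta\in(0,1]$ and an arbitrary bound $R_u^\delta(G_Q)$ on the Gibbs risk, such as those of [4]. That is, with probability at least $1-\delta$ over the data,

$$R_u(G_Q)\le R_u^\delta(G_Q)\quad\text{for all }Q. \tag{4}$$

Finally, we set

$$K_u^\delta(Q)=R_u^\delta(G_Q)+\tfrac12(\mathbb E_u m-1),\qquad M_Q^{<}(t)=\mathbb E_u\,m[\![m<t]\!],\qquad M_Q^{\le}(t)=\mathbb E_u\,m[\![m\le t]\!].$$

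### 2.1 Main Result

**Theorem 1 (Theorem 1 of [1])** *With probability at least $1-\delta$, for all $Q$,*

$$R_u(B_Q)\le\inf_{\gamma\in(0,1]}\Big\{P_u(m<\gamma)+\frac1\gamma\big\lfloor K_u^\delta(Q)-M_Q^<(\gamma)\big\rfloor_+\Big\}, \tag{5}$$

*and, on the same event, for all $Q$ and all $\theta\ge0$,*

$$R_{u\wedge\theta}(B_Q)\le\inf_{\gamma\in(\theta,1]}\Big\{P_u(\theta<m<\gamma)+\frac1\gamma\big\lfloor K_u^\delta(Q)+M_Q^\le(\theta)-M_Q^<(\gamma)\big\rfloor_+\Big\}. \tag{6}$$

For $\theta\ge1$ the joint risk is zero and the empty infimum is $+\infty$. The proof is deterministic and treats each $Q$ separately. So if the Gibbs bound is available for one posterior only, the conclusions hold for that posterior.

Let $F_u^\delta(Q)$ be the right-hand side of (5), and let $\Delta=R_u^\delta(G_Q)-R_u(G_Q)$. The next statement says that (5) is nearly an equality when $\Delta$ is small and the errors fill most of the low-margin region.

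**Proposition 2 (after Proposition 2 of [1])** *Suppose that $B_Q$ errs on some example of positive margin, and let $\gamma^*$ be the largest margin of an error. Let $C\in(0,1]$ satisfy $P_u(e=1\wedge m<\gamma^*)\ge C\,P_u(m<\gamma^*)$. Then, on the event (4),*

$$F_u^\delta(Q)-R_u(B_Q)\le\frac{1-C}{C}R_u(B_Q)+\frac{\Delta}{\gamma^*}. \tag{7}$$

The version in [1] assumes in addition that all margins are positive, and imposes the condition on $C$ at every margin where an error occurs.

### 2.2 Proofs

We first express the Gibbs risk through the margins of the errors. This is equation (8) of [1], without the grouping of examples by margin.

**Lemma 3** *For every $Q$,*

$$\mathbb E_u\,em=R_u(G_Q)+\tfrac12(\mathbb E_u m-1). \tag{8}$$

**Proof** At a given example, the voters that agree with $B_Q$ have weight $\frac{1+m}2$ and the others have weight $\frac{1-m}2$. This includes ties, where $m=0$. The first group is wrong if $e=1$ and the second if $e=0$, so $G_Q$ errs with probability $\frac{1-m}2+em$. Average over $X_{\mathcal U}$. $\square$

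**Proof of Theorem 1** Let $\theta$ be any real number and let $\gamma>\max(\theta,0)$. At every example,

$$\boxed{\;\gamma\,e\,[\![m>\theta]\!]\;\le\;em+(\gamma-m)\,[\![\theta<m<\gamma]\!].\;} \tag{9}$$

Indeed, this reads

- $0\le em$ when $m\le\theta$,
- $e(\gamma-m)\le\gamma-m$ when $\theta<m<\gamma$,
- $e\gamma\le em$ when $m\ge\gamma$,

and all three hold because $0\le e\le1$ and $m\ge0$.

On the event (4), Lemma 3 gives $\mathbb E_u\,em\le K_u^\delta(Q)$. Averaging (9) and dividing by $\gamma$, we therefore obtain

$$R_{u\wedge\theta}(B_Q)\le P_u(\theta<m<\gamma)+\frac1\gamma\Big(K_u^\delta(Q)+M_Q^\le(\theta)-M_Q^<(\gamma)\Big), \tag{10}$$

since $\mathbb E_u\,m[\![\theta<m<\gamma]\!]=M_Q^<(\gamma)-M_Q^\le(\theta)$. Bound the last parenthesis by its positive part and take the infimum over $\gamma$. For $\theta\ge0$ this is (6). For $\theta=-1$ it is (5), because $m>-1$ everywhere and $M_Q^\le(-1)=0$. $\square$

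Theorem 1 is now proved, and nothing below is needed for it.

**Proof of Proposition 2** Let $p=P_u(e=1\wedge m=\gamma^*)$. No error has margin above $\gamma^*$, so Lemma 3 gives

$$K_u^\delta(Q)=\mathbb E_u\,em+\Delta\le M_Q^<(\gamma^*)+\gamma^*p+\Delta.$$

Take $\gamma=\gamma^*$ in (5). Since $\gamma^*p+\Delta\ge0$,

$$F_u^\delta(Q)\le P_u(m<\gamma^*)+p+\frac\Delta{\gamma^*}\le\frac{P_u(e=1\wedge m<\gamma^*)+p}{C}+\frac\Delta{\gamma^*}=\frac{R_u(B_Q)}C+\frac\Delta{\gamma^*}.$$

Subtracting $R_u(B_Q)$ gives (7). $\square$

## 3 Relationship with linear programming proofs

**The earlier arguments.** After establishing (8), the proof in [1] has four steps:

1. It relaxes the error masses at the sorted margin values to the variables of a linear program.
2. It proves that the greedy solution is optimal, using a lexicographic order and an exchange argument (Lemma 4 there).
3. It locates the last nonzero coordinate of that solution and computes the objective.
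4. It shows that no other $\gamma$ gives a smaller value of the expression in (6).

The proof of Theorem 4.2 in [6] has the same steps. Inequality (9) replaces all four. An upper bound by an infimum can be checked for each $\gamma$ separately, so we need neither the worst labeling nor the best $\gamma$. In the language of linear programming, (9) is a dual certificate with multiplier $1/\gamma$.

The closest use of duality that we know is the first lemma in Appendix A of [2]. Using the minimax theorem, it expresses the worst-case correlation of a predictor with the labels, under linear constraints on the labels, as the maximum over multipliers of a linear term minus an $\ell_1$ distance. One can also reach (10) from that lemma. Take the predictor $B_Q[\![m>\theta]\!]$, the single constraint given by the Gibbs bound and the multiplier $1/\gamma$, then expand the distance and convert correlations to risks. The authors of [2] cite [1] as a related approach but, to our knowledge, do not make this derivation. Our proof needs neither the game nor a duality theorem.

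**The value of the program.** The linear program also shows that (6) is optimal among fractional placements of the errors. This can be recovered from the equality cases of (9).

**Proposition 4** *Let $\theta\in[0,1)$ and $K=K_u^\delta(Q)$, and suppose that $0\le K<\mathbb E_u\,m[\![m>\theta]\!]$. Then the right-hand side of (6) equals*

$$\max\big\{\mathbb E_u\,f[\![m>\theta]\!]\;:\;f:X_{\mathcal U}\to[0,1],\ \ \mathbb E_u\,fm\le K\big\}. \tag{11}$$

**Proof** Inequality (9) holds with any feasible $f$ in place of $e$, so (11) is at most the right-hand side of (6).

Conversely, let $\gamma$ be the smallest margin value with $\mathbb E_u\,m[\![\theta<m\le\gamma]\!]>K$. Then $\gamma\in(\theta,1]$, and $r=K-\mathbb E_u\,m[\![\theta<m<\gamma]\!]$ satisfies $0\le r<\gamma P_u(m=\gamma)$. The function

$$f=[\![\theta<m<\gamma]\!]+\frac{r}{\gamma P_u(m=\gamma)}[\![m=\gamma]\!]$$

takes values in $[0,1]$ and has $\mathbb E_u\,fm=K$. Its objective value is $P_u(\theta<m<\gamma)+r/\gamma$, which is the expression in (6) at this $\gamma$. $\square$

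If $K\ge\mathbb E_u\,m[\![m>\theta]\!]$, then $f=[\![m>\theta]\!]$ is feasible and the program has the trivial value $P_u(m>\theta)$.

**Noisy labels.** Suppose that labels are random given the examples, and that the risks in (2)–(4) are averaged over them. Let $e\in[0,1]$ be the conditional probability that $B_Q$ errs at $\mathbf x'$. The Gibbs error at $\mathbf x'$ is still $\frac{1-m}2+em$, and (9) holds for every $e\in[0,1]$. The proof of Theorem 1 is therefore unchanged.

**Several classes.** Fix a true class $i$ and a predicted class $j$. Let $\mu$ be the distribution on $X_{\mathcal U}$ proportional to $P(Y=i\mid\mathbf x')$. Now let $m$ be the weight of the voters that predict $j$, and let $e=[\![B_Q(\mathbf x')=j]\!]$. The three cases of (9) remain valid with the threshold condition $m\ge\theta$ in place of $m>\theta$. Averaging under $\mu$ gives, for every positive $\gamma\ge\theta$,

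$$\mathbb E_\mu\,e[\![m\ge\theta]\!]\le\mu(\theta\le m<\gamma)+\frac1\gamma\Big(\mathbb E_\mu\,em-\mathbb E_\mu\,m[\![\theta\le m<\gamma]\!]\Big).$$

Taking the positive part of the last parenthesis and the infimum over $\gamma$ yields Theorem 4.2 of [6].

## 4 Conclusions

The transductive bounds of [1] rest on two facts about a single example: the Gibbs classifier errs there with probability $\frac{1-m}2+em$, and inequality (9) holds. Averaging them proves both bounds for all posteriors and thresholds at once, with no separate treatment of ties. A worst-case placement of the errors is needed only to show that the bound is optimal for the relaxed problem.
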